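# Accelerated Performative Federated Learning: Minimax Error in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning in which each client's data distribution reacts to the deployed model. Jin et al. (2023) proved that performative FedAvg approaches the performative stable solution at rate $\mathcal O(1/T)$, where $T$ is the number of samples per client. Their bound gives this rate only when the number of communication rounds is proportional to $T$. Under the same assumptions, we give an algorithm that needs $\mathcal O(\log T)$ rounds, with full or partial participation, and whose leading constant is arbitrarily close to the minimax one.

For condition number $\kappa$ and every sensitivity ratio $\rho<1$, the algorithm reaches accuracy $\varepsilon$ under full participation in
$$\mathcal O\Big(\Big(\sqrt{\tfrac{\kappa}{1-\rho}}+\tfrac1{1-\rho}\Big)\log\tfrac1\varepsilon\Big)$$
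rounds. For $\kappa\ge2$ and in high dimension, this is optimal among first-order methods that deploy one model per round. It is optimal without that restriction when $1-\rho\ge1/\kappa$. Methods that evaluate gradients only at the deployed model, including performative FedAvg, need $\Omega\big(\frac{\sqrt\kappa}{1-\rho}\log\frac1\varepsilon\big)$ rounds.

## 1 Introduction

A model that is put to use often changes the data on which it will next be trained. Borrowers adapt to a credit rule, and drivers adapt to a traffic forecast. *Performative prediction* (Perdomo et al., 2020) describes this feedback by a map from models to distributions. It calls a model *performative stable* (PS) if the model is optimal for the distribution it induces.

Jin et al. (2023) brought this problem to federated learning (FL), where every client has its own map. Their algorithm, `P-FedAvg`, takes $E$ local steps per round. Their main theorem bounds its mean squared distance to the PS solution after $T$ steps by $\upsilon/(\gamma+T)$. Three difficulties remain.

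1. *Communication:* $\upsilon$ and $\gamma$ grow like $E^2\log E$, so the $1/T$ rate is lost when synchronization becomes rare.
2. *Collaboration:* $\upsilon$ does not decrease with the number of clients, and it grows with their heterogeneity and their largest sensitivity.
3. *Acceleration:* momentum is the usual way to save rounds, but it can amplify the bias caused by the distribution shift.

We address these with an algorithm, `P-FedAcc`, that deploys one model and evaluates gradients at another. Our results are the following.

- **Sharp error.** With $\mathcal O(\log T)$ rounds, the error is asymptotically at most $(1+\zeta)\,\sigma^2\sum_ip_i^2/\big((\mu-L\bar\epsilon)^2T\big)$, for any fixed $\zeta>0$. This holds in all three participation schemes of Jin et al. and uses no heterogeneity bound. No algorithm has a constant smaller than the one with $\zeta=0$ (Theorems 3.5 and 3.6).
- **Acceleration up to the stability threshold.** The coefficient of $\log(1/\varepsilon)$ in the number of rounds is $\sqrt{\kappa/(1-\rho)}+1/(1-\rho)$ (Theorems 3.1 and 3.3). The best earlier dimension-free coefficient that we know of is $\sqrt\kappa/(1-\rho)$, even for a single client.
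- **Lower bounds.** The new coefficient is optimal in the senses stated in the abstract. No choice of step sizes or of $E$ lets `P-FedAvg` improve on the old one (Theorem 3.7), so a change of algorithm is necessary.

### 1.1 Related Works

**Federated Learning.** For static data, linear speedup and few rounds are obtained by SCAFFOLD (Karimireddy et al., 2020) and by accelerated minibatch SGD (Woodworth et al., 2020). ProxSkip (Mishchenko et al., 2022) attains the $\sqrt\kappa$ communication bound of Arjevani and Shamir (2015) with local steps. Recent analyses of FedAvg include Patel et al. (2026) and Wang et al. (2026). These works treat gradient fields, and the performative update is generally not one. Zhang et al. (2023) extend ProxSkip to variational inequalities under conditions on each local operator. In our setting only the average objective is assumed convex.

**Performative Prediction.** Mendler-Dünner et al. (2020) introduced greedy and lazy deployment. Li et al. (2022) obtain linear speedup for agents that communicate at every step, and Qian et al. (2026) study a federated bilevel model.

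The closest analysis is that of Drusvyatskiy and Xiao (2020). We use their idea of treating the shift as a gradient bias for the static problem at the PS solution. Their greedy accelerated method is analyzed only for small $\rho$. Their other approach is inexact retraining. With an accelerated inner solver, it takes on the order of $1/(1-\rho)$ stages of $\sqrt\kappa$ steps each, up to logarithms.

Cutler et al. (2022) prove local asymptotic optimality of centralized averaged SGD, with one deployment per sample. Our optimality statement is worst-case, but it needs only logarithmically many rounds. Farina and Perdomo (2026) avoid dependence on $1-\rho$ by a cutting-plane method whose cost grows with the dimension. Theorem 3.7(b) adapts known lower bounds for fixed-point iteration and retraining (Park and Ryu, 2022; Khorsandi et al., 2024).

**Accelerated Methods.** Our three-sequence update descends from Nesterov (2004), Tseng (2008), and Ghadimi and Lan (2012). Chen et al. (2017) accelerate the sum of a gradient and a monotone operator by evaluating the two summands at different points. The performative gradient has no such additive splitting, and we show that none is needed. This is not automatic: for saddle-point problems, nonlinear coupling is strictly harder than bilinear coupling (Podlipnova et al., 2026).

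Our lower bounds use Nesterov's tridiagonal chain, split between clients as in Arjevani and Shamir (2015), and the resisting oracle of Nemirovski and Yudin (1983). Theorem 3.7(c) is related in spirit to the spectral lower bounds of Azizian et al. (2020).

## 2 Problem Formulation

We adopt the model and assumptions of Jin et al. (2023). All norms are Euclidean.

### 2.1 System Settings and Objectives

There are $N$ clients with weights $p_i>0$ summing to one. When a model $y\in\mathbb R^m$ is deployed at client $i$, that client can draw independent samples from $\mathcal D_i(y)$. For a loss $\ell$, put
$$f_i(x;y)=\mathbb E_{Z\sim\mathcal D_i(y)}\,\ell(x;Z),\qquad f(x;y)=\sum_{i=1}^Np_if_i(x;y).$$
Gradients are taken in the first argument. The goal is to find the PS solution
$$\theta^{PS}=\arg\min_x f(x;\theta^{PS}).$$

### 2.2 Key Assumptions

**Assumption 2.1 (Strong Convexity).** For every $y$, the average $f(\cdot\,;y)$ is $\mu$-strongly convex.

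**Assumption 2.2 (Smoothness).** $\|\nabla\ell(x;z)-\nabla\ell(x';z')\|\le L(\|x-x'\|+\|z-z'\|)$.

**Assumption 2.3 (Sensitivity).** $\mathcal W_1(\mathcal D_i(y),\mathcal D_i(y'))\le\epsilon_i\|y-y'\|$ for each $i$, where $\mathcal W_1$ is the 1-Wasserstein distance.

Write $\bar\epsilon=\sum_ip_i\epsilon_i$. Applying Lemma 2.1 of Drusvyatskiy and Xiao (2020) to each client gives the following.

**Lemma 2.4.** Under Assumptions 2.2 and 2.3,
$$\|\nabla f(x;y)-\nabla f(x';y')\|\le L\|x-x'\|+L\bar\epsilon\|y-y'\|.$$

**Assumption 2.5 (Variance).** For all $i$ and $y$,
$$\mathbb E_{Z\sim\mathcal D_i(y)}\|\nabla\ell(y;Z)-\nabla f_i(y;y)\|^2\le\sigma^2(1+\|y-\theta^{PS}\|^2).$$

**Assumption 2.6 (Heterogeneity).** For all $i$ and $y$,
$$\|\nabla f_i(y;y)-\nabla f(y;y)\|^2\le\varsigma^2(1+\|y-\theta^{PS}\|^2).$$

Among our upper bounds, only Theorem 3.4 uses Assumption 2.6. Assumption 2.5 controls the noise only at the deployed model. We do not strengthen it, although we evaluate gradients elsewhere.

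### 2.3 Properties of the PS Solution

**Proposition 2.7 (Jin et al., 2023).** Under Assumptions 2.1–2.3, if $L\bar\epsilon<\mu$, then $\theta^{PS}$ exists and is unique.

We assume $L\bar\epsilon<\mu$ throughout. By definition, $\nabla f(\theta^{PS};\theta^{PS})=0$.

### 2.4 The `P-FedAcc` Algorithm

The server keeps a model $\theta_r$ and a running average $w_r$, with $w_0=\theta_0$. In round $r=0,1,\dots$, the deployed model is $y_r=\theta_r$. Client $i$ draws $Z_{i,1},\dots,Z_{i,E}\sim\mathcal D_i(y_r)$ and computes
$$g_{i,r}=\frac1E\sum_{j=1}^E\nabla\ell(x_r;Z_{i,j}),\qquad x_r=(1-\tau_r)w_r+\tau_r\theta_r.$$
The server forms $g_r=\sum_i\lambda_{i,r}g_{i,r}$ and sets
$$\theta_{r+1}=\theta_r-\eta_r\big(g_r+\mu(\theta_r-x_r)\big),\qquad w_{r+1}=(1-\tau_r)w_r+\tau_r\theta_{r+1}.\tag{1}$$

**Full client participation.** Here $\lambda_{i,r}=p_i$.

**Partial client participation.** The server hears from $K$ clients, selected independently of the data and of other rounds. The two schemes are those of Li et al. (2020) and Jin et al. (2023).

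1. (**Scheme I**) Draw $K$ indices independently from $p$. Then $K\lambda_{i,r}$ is the number of times $i$ is drawn.
2. (**Scheme II**) Assume $p_i=1/N$ and draw a uniform $K$-subset. Then $\lambda_{i,r}$ is $1/K$ on the subset and $0$ elsewhere.

**Communication cost.** Clients can track $w_r$ from the broadcasts of $\theta_r$. A round therefore costs one broadcast, one vector from each reporting client, and $E$ sample gradients per client, as in `P-FedAvg`. After $R$ rounds, each client has used at most $T=ER$ samples.

## 3 Convergence Analysis

The analysis splits $f(\cdot\,;\theta^{PS})$ into the quadratic $\frac\mu2\|\cdot-\theta^{PS}\|^2$ and a convex remainder. The correction $\mu(\theta_r-x_r)$ in (1) moves the gradient of the quadratic from $x_r$ to the deployed model. There it dominates the performative bias whenever $L\bar\epsilon<\mu$. Momentum then acts only on the remainder, which is a fixed function.

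**Constants independent of system design.**
$$\beta=L\bar\epsilon,\qquad\alpha=\mu-\beta,\qquad\kappa=\frac L\mu,\qquad\rho=\frac\beta\mu,\qquad P=\sum_ip_i^2,\qquad\Delta_0=\|\theta_0-\theta^{PS}\|^2,$$
$$Q_*=\sqrt{\frac L\alpha}+\frac\mu\alpha=\sqrt{\frac\kappa{1-\rho}}+\frac1{1-\rho},\qquad E_0=\Big\lceil\frac{P(L^2+\sigma^2)}{\alpha^2}\Big\rceil.$$

**Constants related to system design.** The participation scheme enters through two numbers in $[0,1]$.

| | Full | Scheme I | Scheme II |
|---|---|---|---|
| $\nu$ | $P$ | $P+(1-P)/K$ | $1/K$ |
| $\chi$ | $0$ | $1/K$ | $\frac{N-K}{K(N-1)}$ |

Define
$$V=\frac{\nu\sigma^2}E+\chi\varsigma^2,\qquad q=\frac\nu E+\chi,\qquad\bar\tau=\max\Big\{\sqrt{\frac\alpha L},\Big(\frac q2\Big)^{1/4}\Big\},\qquad Q=\Big\lceil\frac{\mu+16L\bar\tau}\alpha+\frac{4V}{\alpha^2}\Big\rceil.$$
Note that $\bar\tau\le1$. For an integer $r_0\ge Q$, the step sizes are
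$$n_r=Q+(r-r_0)_+,\qquad\tau_r=\max\Big\{\bar\tau,\frac4{r+4}\Big\},\qquad\eta_r=\frac{\bar\tau}{\alpha n_r\tau_r}.\tag{2}$$
After a short warm-up, $\eta_r$ is constant until round $r_0$ and then decays, as in Stich (2019).

### 3.1 Convergence of Full Participation

**Theorem 3.1 (Full Participation).** Under Assumptions 2.1–2.3 and 2.5, run `P-FedAcc` with full participation and the schedule (2). Then for all $E\ge1$ and $R\ge0$, with $n=n_R$,
$$\mathbb E\|\theta_R-\theta^{PS}\|^2\le\frac{4Q^2}{n^2}\exp\Big(-\frac{\min\{R,r_0\}}{2Q}\Big)\Delta_0+\frac V{\alpha^2n}\Big[1+\frac{13Q}n\Big(1+\log\frac nQ\Big)\Big].\tag{3}$$

The proof is in Appendix A. The bracket is at most $14$ and tends to $1$ as $n/Q\to\infty$. If $E\ge E_0$, then $\bar\tau=\sqrt{\alpha/L}$ and $V\le\alpha^2$, so $Q\le16Q_*$. Substitution gives the following.

**Corollary 3.2.** If $E\ge E_0$, $R\ge2Q$ and $r_0=\lceil R/2\rceil$, then
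$$\mathbb E\|\theta_R-\theta^{PS}\|^2\le4\Delta_0\exp\Big(-\frac R{64Q_*}\Big)+\frac{28P\sigma^2}{\alpha^2T}.$$

The model need not be redeployed in every round. In the *lazy* variant, $y_0=\theta_0$, and an independent coin sets $y_{r+1}=\theta_r$ with probability $\mu\eta_r$ and $y_{r+1}=y_r$ otherwise. Refreshing a reference point by coin flips is a device from loopless variance reduction (Kovalev et al., 2020).

**Theorem 3.3 (Lazy Deployment).** Under the assumptions of Theorem 3.1, let $0<\varepsilon\le\Delta_0/2$. With the parameters of Appendix B.1, the lazy variant attains $\mathbb E\|\theta_R-\theta^{PS}\|^2\le\varepsilon$ using, simultaneously,

- $R=\mathcal O\big(Q_*\log\frac{\Delta_0}\varepsilon\big)$ rounds,
- $\mathcal O\big(\frac{P\sigma^2}{\alpha^2\varepsilon}+E_0R\big)$ samples per client, and
- $\mathcal O\big(\frac\mu\alpha\log\frac{\Delta_0}\varepsilon\big)$ deployments in expectation.

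The implied constants are absolute.

### 3.2 Convergence of Partial Participation

**Theorem 3.4 (Schemes I and II).** Under Assumptions 2.1–2.3, 2.5 and 2.6, the bound (3) holds for both schemes, with their respective values of $\nu$ and $\chi$.

For fixed $E$ and $r_0$, the leading term is $(\nu\sigma^2+\chi E\varsigma^2)/(\alpha^2T)$. In comparison, the constants of Jin et al. satisfy $\upsilon\ge192\,\chi(\sigma^2+\varsigma^2)E^2\log(E+1)/\alpha^2$.

The heterogeneity term can be removed altogether. In the protocol of Jin et al., every client receives the broadcast and collects samples, whether or not it is selected. The *blocked* variant uses this as follows.

It holds the model fixed for a block of $J+J'$ rounds. Each client computes a gradient from $JE$ samples in the first $J$ rounds, and reports it if selected in one of the last $J'$ rounds. If everyone has reported, the server takes one full-participation step (1). Otherwise it discards the block.

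**Theorem 3.5 (Sharp Constant in Logarithmically Many Rounds).** Suppose Assumptions 2.1–2.3 and 2.5 hold. Fix any of the three participation schemes and any $\zeta>0$. There is a constant $C$, depending only on $\zeta,L,\mu,\alpha,\sigma,N,K,p$, such that the output $\hat\theta$ of the blocked variant, with the parameters of Appendix B.2, satisfies
$$\limsup\ T\cdot\mathbb E\|\hat\theta-\theta^{PS}\|^2\le(1+\zeta)\frac{P\sigma^2}{\alpha^2}$$
whenever $T=ER\to\infty$ with $R\ge C\log T$. The bound is uniform over instances with these constants and bounded $\Delta_0$.

### 3.3 Lower Bounds

A standard Bayesian argument shows that the constant in Theorem 3.5 cannot be improved.

**Theorem 3.6 (Samples).** Fix $0<\mu\le L$, $\sigma>0$, $\Delta>0$, and weights and sensitivities with $\alpha>0$. For any algorithm that draws at most $T$ samples per client, some instance satisfying Assumptions 2.1–2.3 and 2.5, with $\|\theta^{PS}\|^2\le\Delta$, has
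$$\mathbb E\|\hat\theta-\theta^{PS}\|^2\ge\Big(\frac{\alpha^2T}{P\sigma^2}+\frac{\pi^2}\Delta\Big)^{-1}.$$

For rounds and deployments, take two clients of equal weight and $\theta_0=0$. In each round of a *first-order method*, each client makes up to $E$ adaptive queries $(x,y)$ and receives the exact vector $\nabla f_i(x;y)$. Such a query *deploys* $y$. All queries and answers are shared at the end of the round.

We allow arbitrary deterministic methods. We also allow randomized *span methods*, whose query vectors and output lie in the span of the answers available when they are formed. A method is *greedy* if all its queries have $x=y$.

**Theorem 3.7 (Rounds and Deployments).** Let $L\ge2\mu$, $0<\bar\epsilon<\mu/L$ and $R,E\ge1$. In every sufficiently large dimension, and for every $R$-round first-order method, there is an instance on which
$$\|\hat\theta-\theta^{PS}\|^2\ge\tfrac12e^{-C\Xi}.$$
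Here $C$ is absolute, and one may take:

- **(a)** $\Xi=R\sqrt{\alpha/L}$, for every method;
- **(b)** $\Xi=D\alpha/\mu$, if $\rho\ge1/2$ and each client deploys at most $D\ge1$ distinct models;
- **(c)** $\Xi=R\alpha/\sqrt{L\mu}$, if the method is greedy.

The instances satisfy all the assumptions of Section 2.2, with $\epsilon_1=\epsilon_2=\bar\epsilon$, $\sigma=0$, finite $\varsigma$ and $\Delta_0=1$. For span methods, the bounds hold for every realization.

Both theorems are proved in Appendix C. In part (c), the loss and the distribution map each link distant coordinates of a chain. The links that would reveal new coordinates cancel when $x=y$, so a greedy method cannot use them.

### 3.4 Discussions on the Algorithm and Solution

**Choice of $E$.** Under full participation, neither $Q$ nor $V$ increases with $E$. For large $T$, Corollary 3.2 permits $E$ of order $T/(Q_*\log T)$. With equal weights, the leading constant in Theorem 3.5 is $\sigma^2/(N\alpha^2)$ up to the factor $1+\zeta$, whereas Jin et al. have $\upsilon\ge8\sigma^2/\alpha^2$ for every $N$.

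**Optimality of the number of rounds.** Parts (a) and (b) of Theorem 3.7 show that methods with $D\le R$ need $\Omega(Q_*\log\frac1\varepsilon)$ rounds for $\varepsilon\le1/4$. If $\rho<1/2$, part (a) alone gives this, since $\mu/\alpha\le2$.

If $1-\rho\ge1/\kappa$, then $Q_*\le2\sqrt{L/\alpha}$, so unlimited local redeployment does not improve the order. If also $\rho\ge1/2$ and $\sigma>0$, all three counts in Theorem 3.3 have optimal order as $\varepsilon\to0$.

**Choice of the deployed model.** `P-FedAvg` is a greedy span method. So are SCAFFOLD, ProxSkip and Nesterov's method when they sample at the point where they differentiate. For $1-\rho=1/\kappa$, each of them needs $\Omega(\kappa^{3/2}\log\frac1\varepsilon)$ rounds in the worst case, while `P-FedAcc` needs $\mathcal O(\kappa\log\frac1\varepsilon)$.

**What is not settled.** Suppose $1-\rho\ll1/\kappa$ and clients may deploy many more models than there are rounds. Our results then place the optimal coefficient between $\sqrt{L/\alpha}$ and $\mu/\alpha$, and we do not determine it. Like the schedule of Jin et al., ours uses the problem constants.

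## 4 Conclusion

Separating the deployed model from the point of differentiation makes acceleration compatible with performative shifts whenever $L\bar\epsilon<\mu$. The $\mathcal O(1/T)$ guarantee for performative federated learning can then be obtained with essentially the minimax constant, logarithmically many rounds and no heterogeneity bound. The same separation is necessary for the optimal dependence on the condition number and the sensitivity.

## A Proof of Theorems 3.1 and 3.4

### A.1 Additional Notation

To cover the lazy variant, the lemmas allow any deployed model $y_r$ chosen before the samples and selections of round $r$. We write $\mathbb E_r$ for expectation given everything up to that choice. Put
$$d_r=\theta_r-\theta^{PS},\qquad Y_r=\|y_r-\theta^{PS}\|^2,\qquad H_r=\|w_r-\theta_r\|^2,$$
$$\xi_r=g_r-\nabla f(x_r;y_r),\qquad v_r=\mathbb E_r\|\xi_r\|^2,\qquad\Sigma_r=\sqrt{V(1+Y_r)}+L\sqrt q\,\|\theta_r-y_r\|,$$
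$$a_r=\alpha\eta_r,\qquad b_r=\eta_r/\tau_r,\qquad c_r=L\eta_r\tau_r^2,\qquad h_r=Q/n_r.$$
The remainder
$$\psi(x)=f(x;\theta^{PS})-f(\theta^{PS};\theta^{PS})-\frac\mu2\|x-\theta^{PS}\|^2$$
is convex, $L$-smooth and nonnegative, and it vanishes at $\theta^{PS}$. Our potential is $\Psi_r=\|d_r\|^2+W_r$, where
$$W_0=0,\qquad W_{r+1}=\frac{2b_r\psi(w_{r+1})+c_rH_{r+1}}{1+a_r}.$$

### A.2 Key Lemmas

**Lemma A.1 (Variance).** $\mathbb E_r\xi_r=0$ and $\sqrt{v_r}\le\Sigma_r+L\sqrt{qH_r}$.

**Lemma A.2 (Step Sizes).** The schedule (2) has the following properties.

1. $a_r\le1/Q\le\bar\tau/16$. Apart from at most $Q/4$ initial indices, $a_r=1/n_r$.
2. $\eta_r(\mu+2L\tau_r)\le h_r\le1$.
3. $4\eta_r^2qL^2/h_r\le c_r\tau_r/2$.
4. $2(1-\tau_r)b_r\psi(w_r)+(1-\tau_r/2)c_rH_r\le(1-a_r)W_r$.

**Lemma A.3 (Descent Lemma).**
$$(1+a_r)\,\mathbb E_r\Psi_{r+1}\le(1-\mu\eta_r)\|d_r\|^2+\beta\eta_rY_r+(1-a_r)W_r+(1+3h_r)\eta_r^2\Sigma_r^2.$$

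The lemmas remain true, with the same proofs, if round $r$ uses more than $E$ samples and $\Sigma_r$ is computed from the resulting smaller values of $V$ and $q$.

### A.3 Completing the Proof

Here $y_r=\theta_r$. Put $\Phi_r=\mathbb E\Psi_r\ge\mathbb E\|d_r\|^2$ and $U=V/\alpha^2$, so that $4U\le Q$. Lemma A.3 gives
$$(1+a_r)\Phi_{r+1}\le(1-a_r)\Phi_r+(1+3h_r)a_r^2U(1+\Phi_r).\tag{4}$$

**Rounds before $r_0$.** We have $h_r=1$ and $4a_rU\le4U/Q\le1$. Hence (4) implies
$$\Phi_{r+1}-\frac{4U}Q\le\frac1{1+a_r}\Big(\Phi_r-\frac{4U}Q\Big).$$
By Lemma A.2(1) and $\log(1+1/Q)\ge1/(2Q)$,
$$\Phi_r\le e^{1/8}e^{-r/(2Q)}\Delta_0+\frac{4U}Q\qquad(r\le r_0).\tag{5}$$
This proves (3) for $R\le r_0$, where $n=Q$.

**Rounds from $r_0$ on.** Write $n=n_r$, so that $a_r=1/n$, and put $X_n=n(n-1)\Phi_r$. Multiplying (4) by $n^2$ and using $(1+3h_r)U\le Q$ gives
$$X_{n+1}\le\Big(1+\frac Q{n(n-1)}\Big)X_n+\Big(1+\frac{3Q}n\Big)U.$$
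To unroll this recursion we use three estimates:

- $\prod_{i>j}\big(1+\frac Q{i(i-1)}\big)\le e^{Q/j}$;
- $e^{Q/(Q-1)}\le3$, since $Q\ge16$;
- $(1+3t)e^t\le1+10t$ on $[0,1]$, by convexity.

They yield
$$X_n\le3X_Q+U\sum_{j=Q}^{n-1}\Big(1+\frac{10Q}j\Big)\le3X_Q+U\Big(n-Q+10+10Q\log\frac nQ\Big).$$
Bounding $X_Q$ by (5), we obtain
$$X_n\le4Q(Q-1)e^{-r_0/(2Q)}\Delta_0+U\Big(n-1+12Q\Big(1+\log\frac nQ\Big)\Big).$$
Divide by $n(n-1)$, and use $\frac{Q-1}{n-1}\le\frac Qn$ and $\frac{12}{n-1}\le\frac{13}n$. This gives (3). ∎

### A.4 Deferred Proofs of Key Lemmas

**Proof of Lemma A.1.** For a vector-valued function $F$, let $m_i$ and $s_i^2$ be its mean and total variance under $\mathcal D_i(y_r)$. The estimator $\hat F=\sum_i\lambda_{i,r}\frac1E\sum_jF(Z_{i,j})$ has mean $\bar m=\sum_ip_im_i$. Conditioning on the selection gives
$$\mathbb E_r\|\hat F-\bar m\|^2=\frac1E\sum_i\mathbb E[\lambda_{i,r}^2]\,s_i^2+\chi\sum_ip_i\|m_i-\bar m\|^2.$$
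The last term is the usual variance of a sample mean, with or without replacement. In each scheme, $\sum_i\mathbb E\lambda_{i,r}^2=\nu$.

For $F=\nabla\ell(y_r;\cdot)$, the right side is at most $V(1+Y_r)$. Assumption 2.6 is needed here only if $\chi>0$.

For $F=\nabla\ell(x_r;\cdot)-\nabla\ell(y_r;\cdot)$, we have $\|F\|\le L\|x_r-y_r\|$ pointwise. The right side is then at most $qL^2\|x_r-y_r\|^2$.

The two centered estimators sum to $\xi_r$. Minkowski's inequality and $\|x_r-y_r\|\le\sqrt{H_r}+\|\theta_r-y_r\|$ finish the proof. ∎

**Proof of Lemma A.2.** (1) We have $Q\bar\tau\ge16L\bar\tau^2/\alpha\ge16$ and $a_r\le1/n_r$. Equality holds in the latter unless $\tau_r>\bar\tau$, which requires $r+4<4/\bar\tau\le Q/4$.

(2) $\eta_r(\mu+2L\tau_r)\le(\mu+2L\bar\tau)/(\alpha n_r)\le h_r$.

(3) The claim is equivalent to $8qL\eta_r\le h_r\tau_r^3$. Since $q\le2\bar\tau^4$, the left side is at most $16L\bar\tau^4/(\alpha n_r)\le h_r\bar\tau^3$.

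(4) For $r=0$ both sides vanish, because $\tau_0=1$ and $H_0=0$. For $r\ge1$, we have $c_r=L\bar\tau\tau_r/(\alpha n_r)\le c_{r-1}$ and
$$\frac{b_{r-1}}{b_r}\ge\frac{\tau_r^2}{\tau_{r-1}^2}\ge\Big(1-\frac1{r+4}\Big)^2\ge1-\frac{\tau_r}2.$$
Since $1-\tau_r\le(1-\tau_r/2)^2$, the left side of the claim is at most $(1-\tau_r/2)(1+a_{r-1})W_r$. By part (1), $a_{r-1}+a_r\le\tau_r/8$, so this is at most $(1-a_r)W_r$. ∎

**Proof of Lemma A.3.** We drop the index $r$ and mark round $r+1$ by a plus sign. Let $s=\theta^+-\theta$ and $u=\nabla f(x;y)-\nabla f(x;\theta^{PS})$. Lemma 2.4 gives $\|u\|\le\beta\sqrt Y$. The update (1) reads
$$s=-\eta\big(\nabla\psi(x)+\mu d+u+\xi\big).\tag{6}$$

*The remainder.* We have
$$w^+-x=\tau s=(1-\tau)(w-x)+\tau(\theta^{PS}-x)+\tau d^+.$$
Smoothness at $x$, followed by convexity at $w$ and at $\theta^{PS}$, gives
$$\psi(w^+)\le(1-\tau)\psi(w)+\tau\langle\nabla\psi(x),d^+\rangle+\frac{L\tau^2}2\|s\|^2.\tag{7}$$

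*The quadratic and the bias.* From $2\langle d,d^+\rangle=\|d\|^2+\|d^+\|^2-\|s\|^2$ and $2|\langle u,d^+\rangle|\le\beta(Y+\|d^+\|^2)$, we get
$$2\langle\mu d+u,d^+\rangle\ge\mu\|d\|^2+\alpha\|d^+\|^2-\beta Y-\mu\|s\|^2.\tag{8}$$
Multiply (7) by $2b$ and eliminate $\nabla\psi(x)$ using (6). Then apply (8) and $-2\langle s,d^+\rangle=\|d\|^2-\|d^+\|^2-\|s\|^2$. The result is
$$\begin{aligned}(1+a)\|d^+\|^2+2b\psi(w^+)\le{}&(1-\mu\eta)\|d\|^2+\beta\eta Y+2b(1-\tau)\psi(w)\\&-(1-\mu\eta-L\eta\tau)\|s\|^2-2\eta\langle\xi,d^+\rangle.\end{aligned}\tag{9}$$

*The noise.* Write $s=\bar s-\eta\xi$, where $\bar s=\mathbb E_rs$. Then
$$\mathbb E_r\|s\|^2=\|\bar s\|^2+\eta^2v,\qquad-2\eta\,\mathbb E_r\langle\xi,d^+\rangle=2\eta^2v.$$
Since $w^+-\theta^+=(1-\tau)(w-\theta-s)$, Young's inequality gives
$$\mathbb E_rH^+\le(1-\tau)H+\|\bar s\|^2/\tau+\eta^2v.$$
Add $c$ times this to the expectation of (9). By Lemma A.2(2), the coefficient of $\|\bar s\|^2$ is $-(1-\mu\eta-2L\eta\tau)\le0$, and that of $\eta^2v$ is $1+\mu\eta+L\eta\tau+c\le1+h$. Thus
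$$(1+a)\mathbb E_r\Psi^+\le(1-\mu\eta)\|d\|^2+\beta\eta Y+(1-\tau)\big(2b\psi(w)+cH\big)+(1+h)\eta^2v.$$
By Lemma A.1 and Young's inequality with parameter $h\le1$,
$$(1+h)v\le(1+3h)\Sigma^2+\frac4hqL^2H.$$
Parts (3) and (4) of Lemma A.2 now give the claim. ∎

## B Proof of Theorems 3.3 and 3.5

### B.1 Lazy Deployment

Compute $\bar\tau$ and $Q\le16Q_*$ for batch size $E_0$, and use (2) with $n_r=Q$ for all $r$. Lemma A.2(2) gives $\mu\eta_r\le1$, so the coin is well defined. Set
$$R=\Big\lceil5Q\log\frac{6\Delta_0}\varepsilon\Big\rceil,\qquad\bar E=\frac{280P\sigma^2}{\alpha^2Q\varepsilon},\qquad E_r=E_0+\big\lceil\bar Ee^{-(R-1-r)/(10Q)}\big\rceil.$$
Round $r$ uses $E_r$ samples. Its constants $V_r=P\sigma^2/E_r$ and $q_r=P/E_r$ satisfy $V_r+q_rL^2\le\alpha^2$. Since $\|\theta_r-y_r\|\le\|d_r\|+\sqrt{Y_r}$,
$$4\eta_r^2\Sigma_r^2\le12\eta_r^2V_r+12a_r^2(\|d_r\|^2+Y_r).$$
Also $12a_r^2\le3a_r/4$, and the coin gives $\mathbb E_rY_{r+1}=(1-\mu\eta_r)Y_r+\mu\eta_r\|d_r\|^2$. Adding this identity to Lemma A.3, with $h_r=1$, yields
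$$\mathbb E_r\big[(1+a_r)\Psi_{r+1}+Y_{r+1}\big]\le\Big(1+\frac{3a_r}4\Big)\Psi_r+\Big(1-\frac{a_r}4\Big)Y_r+12\eta_r^2V_r.$$

Put $\Gamma_r=\mathbb E[\Psi_r+Y_r/(1+a_r)]$. The sequence $a_r\le1/16$ is nondecreasing, so
$$\Gamma_{r+1}\le\Big(1-\frac{a_r}5\Big)\Gamma_r+\frac{12V_r}{\alpha^2Q^2}.$$
We have $\Gamma_0\le2\Delta_0$, and any $j$ consecutive values of $a_r$ sum to at least $j/Q-1/4$. Using $\sum_{j\ge0}e^{-j/(10Q)}\le11Q$, we conclude that
$$\Gamma_R\le3e^{-R/(5Q)}\Delta_0+\frac{140P\sigma^2}{\alpha^2Q\bar E}\le\varepsilon.$$
The second term is absent if $\sigma=0$.

Each client uses at most $R(E_0+1)+11Q\bar E$ samples. The expected number of deployments is at most $1+\mu R/(\alpha Q)$. ∎

### B.2 Blocked Rounds

Choose $\delta\in(0,1/4)$ with $(1+\delta)/(1-3\delta)\le1+\zeta$. Let $s_{\min}>0$ be the smallest probability that a given client is selected in a round. Set
$$J'=\Big\lceil\frac{\log(N/\delta)}{s_{\min}}\Big\rceil,\qquad J=\Big\lceil\frac{J'}\delta\Big\rceil,\qquad M=\Big\lfloor\frac R{J+J'}\Big\rfloor,\qquad r_0=\lceil\delta M\rceil.$$
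Use the full-participation schedule for batch size $JE$, indexed by successful blocks. For every $E$, its constant satisfies $Q\le\bar Q:=17L/\alpha+4\sigma^2/\alpha^2+1$. Hence $r_0\ge Q$ for large $T$.

The $M$ blocks fail independently, each with probability at most $N(1-s_{\min})^{J'}\le\delta$. By Hoeffding's inequality, the number $S$ of successes satisfies
$$\Pr\big(S<(1-2\delta)M\big)\le e^{-2\delta^2M}.$$
Selections are independent of the data. Conditionally on them, the output therefore has the law of $\theta_S$ in Theorem 3.1.

The right side of (3) never exceeds $4\Delta_0+4$. If $S\ge(1-2\delta)M$, then $S\ge r_0$ and $n_S\ge(1-3\delta)M$. Therefore
$$\mathbb E\|\hat\theta-\theta^{PS}\|^2\le4\Delta_0e^{-\delta M/(2\bar Q)}+(4\Delta_0+4)e^{-2\delta^2M}+\frac{(1+o(1))P\sigma^2}{\alpha^2(1-3\delta)JEM}.$$
If $C$ is large enough, the first two terms are $o(1/T)$. Finally, $JEM\ge(1-o(1))T/(1+\delta)$, which proves the theorem. ∎

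## C Proof of Theorems 3.6 and 3.7

The notation of Appendices A and B is not used here.

### C.1 Proof of Theorem 3.6

In dimension one, for $|t|\le\sqrt\Delta$, take
$$\ell(x;z)=\frac\mu2x^2-Lxz,\qquad\mathcal D_i(y)=\mathcal N\Big(\frac{\alpha p_it}{LP}+\epsilon_iy,\ \frac{\sigma^2}{L^2}\Big).$$
The required assumptions hold. Since $\nabla f(y;y)=\alpha(y-t)$, we have $\theta^{PS}=t$.

Any adaptive algorithm can be simulated from $T$ independent draws of each $\mathcal D_i(0)$, by adding the known shifts $\epsilon_iy$. These draws have Fisher information $I=\alpha^2T/(P\sigma^2)$ for $t$.

Give $t$ the prior density $\Delta^{-1/2}\cos^2\big(\pi t/(2\sqrt\Delta)\big)$, whose Fisher information is $\pi^2/\Delta$. The van Trees inequality (Gill and Levit, 1995) states that every estimator has Bayes mean squared error at least $1/(I+\pi^2/\Delta)$. Some value of $t$ therefore has at least this error. ∎

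### C.2 Key Lemmas

Assumption 2.2 forces $\nabla\ell(x;z)-\nabla\ell(x;z')$ to be bounded in $x$. We therefore cannot simply give the clients different quadratic losses. The first lemma handles this with a slowly varying cutoff.

Throughout, $\mu'=\mu+\alpha/2$ and $\mathcal V_j=\operatorname{span}(e_1,\dots,e_j)$. Call a triple $(H_1,H_2,B)$ *admissible* if the $H_i$ are symmetric and
$$H_1+H_2\succeq0,\qquad\mu'+\|H_i\|<L,\qquad\|B\|<\beta.$$
Associate with it the operator $A=\mu'I+\frac12(H_1+H_2)-B$.

**Lemma C.1 (Realization).** Take an admissible triple of $n\times n$ matrices and a unit vector $u$ with $Au=ce_1$. There is a smooth radial function $\omega$ with the following property. For every $U\in\mathbb R^{m\times n}$ with orthonormal columns, some instance of the kind in Theorem 3.7 has $\theta^{PS}=Uu$ and
$$\nabla f_i(x;y)=\mu'x+UG_i(U^\top x,U^\top y),$$
where
$$G_i(x,y)=\omega(x)H_ix+\tfrac12\langle x,H_ix\rangle\nabla\omega(x)-\omega(y)By-ce_1.$$

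**Lemma C.2 (Chains).** Fix an integer $j_{\max}$. In each case below there are $n>j_{\max}$, $t>0$, an admissible triple of $n\times n$ matrices, and a unit vector $u$ with $Au\in\mathcal V_1$, such that
$$\sum_{l>j}u_l^2\ge\tfrac12e^{-2tj}\qquad(1\le j\le j_{\max}).\tag{10}$$

- **(a)** $t\le9\sqrt{\alpha/L}$, and both $H_i$ and $B$ preserve $\mathcal V_j$ whenever $j\equiv i\pmod2$.
- **(b)** If $\rho\ge1/2$: $t\le8\alpha/\mu$, $H_1=H_2=0$, and $B\mathcal V_j\subseteq\mathcal V_{j+1}$.
- **(c)** $t\le320\alpha/\sqrt{L\mu}$, and $H_i-B$ preserves $\mathcal V_j$ whenever $j\equiv i\pmod2$.

### C.3 Completing the Proof of Theorem 3.7

Apply the lemmas with $j_{\max}=2RE+1$ and $m\ge n+4RE+1$.

For a deterministic method, we choose the columns of $U$ while it runs. The first column is fixed at the start. Each later column is chosen orthogonal to the earlier columns and to all vectors queried so far. After the method stops, the remaining columns are chosen orthogonal to its output as well. The dimension is large enough for all these choices.

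If $j$ columns were fixed during the run, then
$$\|\hat\theta-Uu\|^2\ge\sum_{l>j}u_l^2.\tag{11}$$
It remains to show that all queries can be answered with few columns fixed.

**Parts (a) and (c).** Since $\omega$ is radial, $\nabla\omega(x)$ is parallel to $x$. Hence, for $j\equiv i\pmod2$, we have $G_i(x,y)\in\mathcal V_j$ whenever $x,y\in\mathcal V_j$. In part (c) this uses $x=y$, which gives $\omega(x)H_ix-\omega(y)By=\omega(x)(H_i-B)x$.

Number the rounds from $1$, and suppose that $r$ columns are fixed at the start of round $r$. First run the client $i\equiv r\pmod2$. All later columns will be orthogonal to its queries, so $U^\top x,U^\top y\in\mathcal V_r$. Its answers thus depend only on the fixed columns.

Now fix column $r+1$ and run the other client in the same way. The order does not matter, because the clients do not communicate within a round. The run ends with $j=R+1$.

**Part (b).** Here $G_i(x,y)=-\omega(y)By-ce_1$. Whenever a new model $y$ is deployed, fix one more column, orthogonal to $y$ as well, before answering. If $j$ columns were fixed before, then $U^\top y\in\mathcal V_j$. Every answer involving this $y$ then depends only on the first $j+1$ columns. The run ends with $j\le2\min\{D,RE\}+1$.

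For a span method, let the columns of $U$ be the first $n$ coordinate vectors. The same inductions show, for every realization, that the output lies in $\mathcal V_j$ for the same values of $j$. So (11) holds again. Combining (10) and (11) proves the theorem. ∎

### C.4 Deferred Proofs of Key Lemmas

**Proof of Lemma C.1.** Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $\Lambda\ge1$, put
$$\omega(x)=\varphi\big(\Lambda^{-1}\log(1+\|x\|^2)\big),\qquad\phi_i(x)=\tfrac12\omega(x)\langle x,H_ix\rangle.$$
The function $\omega$ has compact support and equals $1$ on a neighborhood of the closed unit ball. Differentiation gives, uniformly in $x$,
$$\|x\|\,\|\nabla\omega(x)\|+\|x\|^2\|\nabla^2\omega(x)\|=\mathcal O(1/\Lambda).$$
Consequently $\|\nabla^2\phi_i-\omega H_i\|=\mathcal O(L/\Lambda)$, and $y\mapsto\omega(y)y$ is $(1+\mathcal O(1/\Lambda))$-Lipschitz.

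Choose $L'$ with $\|B\|/\bar\epsilon<L'<L$. A data point is $z=(v,s)\in\mathbb R^n\times\mathbb R$. Let $s_1=0$, let $s_2>0$ be chosen below, and put $\vartheta(s)=\min\{1,\max\{0,s/s_2\}\}$. Define
$$\ell(x;v,s)=\frac{\mu'}2\|x\|^2+(1-\vartheta(s))\phi_1(U^\top x)+\vartheta(s)\phi_2(U^\top x)-\langle L'v+ce_1,U^\top x\rangle.$$
Let $\mathcal D_i(y)$ be the point mass at $\big(\omega(U^\top y)BU^\top y/L',\ s_i\big)$. This gives the stated gradient and $\sigma=0$.

For large $\Lambda$, the strict inequalities in the hypotheses give three properties:

- Assumption 2.1 holds, since $\mu'>\mu$ and $H_1+H_2\succeq0$.
- The gradient $\nabla\ell$ is $L$-Lipschitz in $x$, since $\mu'+\|H_i\|<L$.
- Assumption 2.3 holds with $\epsilon_i=\bar\epsilon$, since $\|B\|/L'<\bar\epsilon$.

Fix such a $\Lambda$, and let $g=\sup\|\nabla\phi_1-\nabla\phi_2\|<\infty$. By Cauchy–Schwarz, $\nabla\ell$ is Lipschitz in $z$ with constant $\sqrt{L'^2+g^2/s_2^2}$. This is at most $L$ for large $s_2$, so Assumption 2.2 holds. Assumption 2.6 holds with $\varsigma=g$.

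Finally, $\omega=1$ near $u$, so $\nabla f(Uu;Uu)=U(Au-ce_1)=0$. Thus $\theta^{PS}=Uu$. ∎

**Proof of Lemma C.2.** We first work on $\ell^2(\{1,2,\dots\})$, with the convention $x_j=0$ for $j\le0$. Let $Se_j=e_{j+1}$ and $\mathcal L_k=2I-S^k-(S^\top)^k$. Then
$$\langle x,\mathcal L_kx\rangle=\sum_{j\in\mathbb Z}(x_{j+k}-x_j)^2.$$
Hence $\|\mathcal L_k\|\le4$, and Cauchy–Schwarz gives $0\preceq\mathcal L_k\preceq k^2\mathcal L_1$.

Split $\mathcal L_1=M_1+M_2$ into symmetric operators by
$$\langle x,M_ix\rangle=\sum_{j\ge0,\ j\not\equiv i\ (\mathrm{mod}\ 2)}(x_{j+1}-x_j)^2.$$
Each $M_i$ is block diagonal with $\|M_i\|\le2$, and it preserves $\mathcal V_j$ for $j\equiv i\pmod2$.

Put $b=\max\{\beta/2,\beta-\alpha/2\}<\beta$ and $\alpha'=\mu'-b$. Then $0<\alpha'\le2\alpha$ and $\mu'\le3L/4$.

*Cases (a) and (c).* Let $a=L/40$. For $0\le b'\le b$ and an integer $k\ge1$ with $b'k^2\le a$, take
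$$H_i=2aM_i-b'\mathcal L_k,\qquad B=(b-b')I+b'S^k.$$
This triple is admissible, because $H_1+H_2=2(a\mathcal L_1-b'\mathcal L_k)\succeq0$, $\|H_i\|\le L/5$ and $\|B\|\le b$. The forward shift cancels in the difference:
$$H_i-B=2aM_i-(b+b')I+b'(S^\top)^k.$$
So $H_i-B$ preserves $\mathcal V_j$ for $j\equiv i\pmod2$.

The sequence $u^\infty=(e^{-tj})_{j\ge1}$ satisfies $Au^\infty\in\mathcal V_1$ when
$$2a(\cosh t-1)+b'(1-e^{-kt})=\alpha'.\tag{12}$$
The left side increases from $0$ to $\infty$, so (12) has a root $t>0$.

For (a), take $b'=0$ and $k=1$. Then $H_i$ and $B$ separately preserve the required subspaces. Also $at^2\le2\alpha$ by (12), so $t\le9\sqrt{\alpha/L}$.

For (c), the same choice suffices if $\alpha>\mu/160$, since then $9\sqrt{\alpha/L}\le320\alpha/\sqrt{L\mu}$. Otherwise take $b'=\mu/40\le b$ and $k=\lfloor\sqrt\kappa\rfloor\ge\sqrt\kappa/2$. Equation (12) gives $1-e^{-kt}\le80\alpha/\mu\le1/2$. Hence $kt\le160\alpha/\mu$, and $t\le320\alpha/\sqrt{L\mu}$.

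*Case (b).* Take $H_i=0$ and $B=bS$. Then $Au^\infty\in\mathcal V_1$ for $t=\log(\mu'/b)$. Since $b\ge\mu/4$, we have $t\le\alpha'/b\le8\alpha/\mu$.

*Passing to finite dimension.* Let $\Pi_n$ be the orthogonal projection onto $\mathcal V_n$. Compressing the operators to $\mathcal V_n$ preserves admissibility and the subspace properties. In all cases $\langle x,Ax\rangle\ge\alpha'\|x\|^2$, so there is a unique $u^{(n)}\in\mathcal V_n$ with $\Pi_nAu^{(n)}=Au^\infty$. The vector $A(u^\infty-u^{(n)})$ is orthogonal to $\mathcal V_n$, and therefore
$$\alpha'\|u^\infty-u^{(n)}\|^2\le\big\langle A(u^\infty-u^{(n)}),\,u^\infty-\Pi_nu^\infty\big\rangle.$$
Since $A$ is bounded, it follows that $u^{(n)}\to u^\infty$.

The coordinates beyond $j$ carry exactly the fraction $e^{-2tj}$ of $\|u^\infty\|^2$. Thus $u=u^{(n)}/\|u^{(n)}\|$ satisfies (10) for all sufficiently large $n$. ∎
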